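# Optimal Generalisation Bounds for Trace-Norm Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace-norm regularisation is a standard way to learn a low-rank metric. However, the generalisation bound of Cao, Guo and Ying for this method is no better than their Frobenius-norm bound, namely $d/\sqrt{\lambda n}$ on $[0,1]^d$, and they asked for an improvement. In this paper, we determine how far it can be improved. Neither their Rademacher average nor the uniform deviation that it controls admits a better estimate. We prove that the learnt metric nevertheless generalises at the rate $d^{3/4}\lambda^{-1/4}n^{-1/2}$ for every distribution, once $n\ge d^{3/2}\lambda^{-1/2}\ln n$. Then, we construct two-class distributions showing that this rate is exact up to an absolute constant. It is also the minimax excess risk over the trace-norm ball, whereas the Frobenius ball requires $d$ in place of $d^{3/4}$. The upper bound rests on a new perturbation inequality for Gaussian matrix series.

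## 1 Introduction

Nearest-neighbour rules, clustering and retrieval all require a good way of comparing two inputs. Metric learning fits a squared distance $d_M(x,x')=(x-x')^\top M(x-x')$ to labelled data, and similarity learning fits a bilinear form $x^\top Mx'$. A common formulation minimises the hinge loss over all pairs of $n$ examples, plus a penalty $\lambda\|M\|^2$. The trace norm is the usual choice when $M$ should have low rank.

Jin, Wang and Zhou [8] analysed the Frobenius penalty through stability. Cao, Guo and Ying [5] treated general norms through a Rademacher average $R_n$ over independent pairs. On $[0,1]^d$, their bound has order $\sqrt{\ln d/(\lambda n)}$ for the $L^1$-norm, but $d/\sqrt{\lambda n}$ for both the Frobenius norm and the trace norm. Their first open question asks whether the trace norm admits a bound like that of the $L^1$-norm. Later work includes upper and lower bounds for independent pairs with a spectrally normalised matrix [18], and trace-norm bounds for triplets drawn from a fixed set of points [13].

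The closest results come from matrix completion. Shamir and Shalev-Shwartz [15] obtained a distribution-free sample size of order $d^{3/2}$ for the trace norm. Ledent, Alves, Lei and Kloft [10] extended this to general rank-one measurements, losing a logarithm. The exponent $3/2$ is therefore familiar. However, these are uniform deviation bounds, and they rely on a bounded loss or bounded predictions. For the hinge loss of [5], the uniform deviation really is of order $d/\sqrt{\lambda n}$. Other refinements require a smooth loss [16], or curvature and design conditions [1, 9], which need not hold here.

In this paper, we answer the question of [5] for the unmodified estimator. On $[0,1]^d$, with $d\ge4$, $\lambda\le1$ and $d/\sqrt\lambda$ above an absolute constant, we prove that its worst-case expected generalisation error satisfies
$$\sup_\rho\ \mathbb E\big[\mathcal E(M_{\mathbf z},b_{\mathbf z})-\mathcal E_{\mathbf z}(M_{\mathbf z},b_{\mathbf z})\big]\asymp\frac{d^{3/4}}{\lambda^{1/4}\sqrt n}\qquad\text{for }n\ge\frac{d^{3/2}\ln n}{\sqrt\lambda}.$$
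Thus the exponents of both $d$ and $\lambda$ improve, but a logarithmic dependence on $d$ is impossible. The upper bound holds with high probability and also covers similarity learning. Its main ingredient is Theorem 4: if $\|U_i\|_F\le1$, then changing each coefficient of a Gaussian series $\sum_i g_iU_i$ by at most $\eta$ reduces its expected spectral norm to $O(\sqrt d/\eta)$, however many terms it has.

Section 2 describes the models. Section 3 proves the upper bound. Section 4 proves the lower bounds and compares the four norms considered in [5]. Section 5 discusses what remains open, and the Appendix states the known inequalities that we use.

**Notation:** $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. The Frobenius (or Euclidean), trace and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm op}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We take $n\ge2$ and $m=\lfloor n/2\rfloor$. The vectors $g,g'\in\mathbb R^m$ and the matrix $G\in\mathbb S^N$ are independent standard Gaussian elements of their Euclidean spaces. Recall that $\mathbb E\|G\|_{\rm op}\le2\sqrt N$.

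## 2 Metric/Similarity Learning Formulation

Let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ is bounded. For a pair $\xi=(z,z')$, put $r_\xi=1$ if $y=y'$ and $r_\xi=-1$ otherwise. For $\theta=(M,b)\in\mathbb S^d\times\mathbb R$, define
$$f_\theta(\xi)=1+r_\xi\big(\langle M,X_\xi\rangle-b\big).$$
Metric learning uses $X_\xi=(x-x')(x-x')^\top$. Similarity learning uses $X_\xi=-(xx'^\top+x'x^\top)/2$, after a change of sign of $b$. Let $D>0$ be an upper bound on $\|X_\xi\|_F$. On $[0,1]^d$ we take $D=d$.

For a function $h$ of a pair, write
$$Ph=\iint h\,d\rho\,d\rho,\qquad P_{\mathbf z}h=\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j).$$
The true and empirical errors are $\mathcal E(\theta)=P(f_\theta)_+$ and $\mathcal E_{\mathbf z}(\theta)=P_{\mathbf z}(f_\theta)_+$.

Let $\Omega:\mathbb S^d\to[0,\infty]$ be convex and lower semicontinuous, with $\Omega(0)=0$ and
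$$B:=2+2D\sup\{\|M\|_{\rm tr}:\Omega(M)\le1\}<\infty.$$
Put $J(\theta)=\mathcal E(\theta)+\Omega(M)$ and $J_{\mathbf z}(\theta)=\mathcal E_{\mathbf z}(\theta)+\Omega(M)$. We study
$$\theta_{\mathbf z}=(M_{\mathbf z},b_{\mathbf z})\in\arg\min J_{\mathbf z}.\tag{1}$$
The trace-norm formulation of [5] is $\Omega(M)=\lambda\|M\|_{\rm tr}^2$, for which $B=2(1+D/\sqrt\lambda)$. Norm constraints and positive semi-definiteness can be imposed by letting $\Omega$ be infinite.

We have $J(0)=J_{\mathbf z}(0)=1$. If $\Omega(M)\le1$, then $|\langle M,X_\xi\rangle|\le B/2-1$, so clipping $b$ to $[-B/2,B/2]$ increases no loss. Hence both objectives have minimisers in the compact convex set
$$\mathcal F=\{(M,b):\Omega(M)\le1,\ |b|\le B/2\}.$$
As in [5], we choose $\theta_{\mathbf z}$ in this set, on which $|f_\theta|\le B$. Since $\mathbb E\min J_{\mathbf z}\le\min J$,
$$\mathbb EJ(\theta_{\mathbf z})-\min J\le\mathbb E\big[\mathcal E(\theta_{\mathbf z})-\mathcal E_{\mathbf z}(\theta_{\mathbf z})\big].\tag{2}$$

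Finally, we absorb the offset into block-diagonal matrices of order $d+2$. Let $\bar\theta=\sqrt3\operatorname{diag}(DM,b,1)$ and $U_\xi=\operatorname{diag}(r_\xi X_\xi/D,-r_\xi,1)/\sqrt3$. For $\theta\in\mathcal F$,
$$f_\theta(\xi)=\langle\bar\theta,U_\xi\rangle,\qquad\|U_\xi\|_F\le1,\qquad\|\bar\theta\|_{\rm tr}\le\sqrt3B.\tag{3}$$

## 3 Statistical Generalisation Analysis

The inequality $J_{\mathbf z}(\theta_{\mathbf z})\le1$ bounds both the norm of the solution and its empirical error. The analysis of [5] keeps only the first of these facts. We use both.

### 3.1 Localising the Solutions

We split the loss into an affine part and a nonnegative remainder, following an idea of Carmon, Livni and Yehudayoff [6].

Consider $P(sf_\theta)+\Omega(M)$ for $\theta\in\mathcal F$ and measurable $s:\mathcal Z^2\to[0,1]$. These functions $s$ form a weakly compact convex subset of $L^2(\rho\otimes\rho)$, so the minimax theorem gives a saddle point $(\theta_*,s)$. The point $\theta_*=(M_*,b_*)$ minimises $J$. After changing $s$ on a null set, we have $sf_{\theta_*}=(f_{\theta_*})_+$ everywhere. Write $(f_\theta)_+=a_\theta+\Gamma_\theta$, where
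$$a_\theta=sf_\theta,\qquad\Gamma_\theta=(1-s)(f_\theta)_++s(-f_\theta)_+\ge0.$$
Then $\Gamma_{\theta_*}=0$, and the saddle point property gives
$$Pa_{\theta_*}+\Omega(M_*)\le Pa_\theta+\Omega(M)\qquad(\theta\in\mathcal F).\tag{4}$$

**Lemma 1.** *Let $0<\eta\le1/10$ and $\Delta\ge0$. Suppose that, for all $\theta\in\mathcal F$,*
$$|(P-P_{\mathbf z})a_\theta|\le\eta(P+P_{\mathbf z})|a_\theta|+\Delta,\qquad P\Gamma_\theta\le2P_{\mathbf z}\Gamma_\theta+\Delta.\tag{5}$$
*Then $|\mathcal E(\theta_{\mathbf z})-\mathcal E_{\mathbf z}(\theta_{\mathbf z})|$ and $J(\theta_{\mathbf z})-\min J$ are both at most $21(\eta+\Delta)$.*

*Proof.* Put $\epsilon=\eta+\Delta$, $a=a_{\theta_{\mathbf z}}$, $\Gamma=\Gamma_{\theta_{\mathbf z}}$, and
$$u=|(P-P_{\mathbf z})a|,\qquad u_*=|(P-P_{\mathbf z})a_{\theta_*}|,\qquad v=P_{\mathbf z}\Gamma.$$
Since $a_{\theta_*}\ge0$ and $Pa_{\theta_*}\le1$, (5) gives $u_*\le\eta(2+u_*)+\Delta$. Hence $u_*\le3\epsilon$. Adding (4) to $J_{\mathbf z}(\theta_{\mathbf z})\le J_{\mathbf z}(\theta_*)$ gives $v\le u+u_*$.

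Next, $|a|\le a+2\Gamma$ and $P_{\mathbf z}a+v\le1$. Therefore
$$(P+P_{\mathbf z})|a|\le2P_{\mathbf z}a+u+2(3v+\Delta)\le2+u+4v+2\Delta.$$
By (5), $u\le2\epsilon+(u+4v)/10\le2\epsilon+(5u+12\epsilon)/10$. Thus $u\le7\epsilon$ and $v\le10\epsilon$.

Since $|(P-P_{\mathbf z})\Gamma|\le v+\Delta$, the first quantity in the lemma is at most $18\epsilon$. The second exceeds it by at most $u_*$, because $J_{\mathbf z}(\theta_{\mathbf z})\le J_{\mathbf z}(\theta_*)$. ∎

To establish (5), we use an offset complexity in the spirit of [11]. For a family $\mathcal H$ of functions of a pair, let
$$W_\eta(\mathcal H)=\sup_{\xi_1,\dots,\xi_m}\Big(\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\big[g_ih(\xi_i)-\eta|h(\xi_i)|\big]\Big)_+.$$
All our families depend continuously on $\theta\in\mathcal F$, so the suprema over them are measurable.

**Lemma 2.** *Suppose that $|h|\le B$ for all $h\in\mathcal H$, and let $\eta>0$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
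$$(P-P_{\mathbf z})h\le\eta(P+P_{\mathbf z})|h|+\frac3m\Big(W_{\eta/4}(\mathcal H)+\frac{2B\ln(1/\delta)}\eta\Big).$$

*Proof.* Let $Z=\sup_h[(P-P_{\mathbf z})h-\eta(P+P_{\mathbf z})|h|]$. Put $t=\eta/(2B)$ and $\kappa=tm/\sqrt{2\pi}$.

By Lemma 9 and Jensen's inequality, replacing $P_{\mathbf z}$ by the average over $m$ independent pairs $\xi_i$ can only increase $\mathbb Ee^{\kappa Z}$. The same is true when $P$ is then replaced by the average over independent copies $\xi_i'$. Exchange $\xi_i$ and $\xi_i'$ according to Rademacher signs $\sigma_i$, split the supremum, and apply the Cauchy–Schwarz inequality. This gives
$$\begin{aligned}\mathbb Ee^{\kappa Z}&\le\mathbb E\exp\Big(\frac{2\kappa}m\sup_h\sum_i\big[\sigma_ih(\xi_i)-\eta|h(\xi_i)|\big]\Big)\\&\le\mathbb E\exp\Big(t\sup_h\sum_i\big[g_ih(\xi_i)-\tfrac\eta2|h(\xi_i)|\big]\Big).\end{aligned}$$
The second line is Jensen's inequality with $\sigma_i=\operatorname{sign}g_i$ and $\mathbb E[g_i\mid\sigma_i]=\sqrt{2/\pi}\,\sigma_i$.

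Since $t^2h^2/2\le t\eta|h|/4$, Lemma 10(d) bounds the last expression by $\exp(tW_{\eta/4}(\mathcal H))$. Markov's inequality finishes the proof. ∎

### 3.2 Estimation of the Offset Complexities

We begin with the nonnegative remainder. For a compact set $T\subset\mathbb S^N$, let $w(T)=\mathbb E\sup_{Y\in T}\langle G,Y\rangle$. The next proof adds a Gaussian linear term at a cost proportional to $w(T)$, a device also used in private optimisation [17].

**Lemma 3.** *Let $\|U_i\|_F\le1$, and let $\varphi_i:\mathbb R\to[0,\infty)$ be nondecreasing and $1$-Lipschitz. Suppose that $\ell_i(Y):=\varphi_i(\langle Y,U_i\rangle)\le B$ on $T$. Then, for every $\eta>0$,*
$$\mathbb E\sup_{Y\in T}\sum_{i=1}^m(g_i-\eta)\ell_i(Y)\le\frac{\sqrt{2\ln n}}\eta\,w(T)+\eta B.$$

*Proof.* By approximation, we may assume that $T$ is finite. Put $q=\sqrt{2\ln n}$ and
$$H(Y)=\sum_i(g_i-\eta)\ell_i(Y)+\frac q\eta\langle G,Y\rangle.$$
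For $\beta>0$, let $\pi$ be the random probability measure on $T$ proportional to $e^{\beta H}$. Since $G$ is centred, the quantity to be bounded is at most
$$\mathbb E\max_TH\le\mathbb E\pi(H)+\beta^{-1}\ln|T|.$$

Write $t_i(Y)=\langle Y,U_i\rangle$ and $\gamma_i=\langle G,U_i\rangle$. Gaussian integration by parts, first in $g$ and then in $G$, gives
$$\mathbb E[g_i\pi(\ell_i)]=\beta\,\mathbb E\operatorname{Var}_\pi(\ell_i),\qquad\mathbb E[\gamma_i\pi(\ell_i)]=\frac{\beta q}\eta\,\mathbb E\operatorname{Cov}_\pi(\ell_i,t_i).$$
Our assumptions imply $(\varphi_i(t)-\varphi_i(t'))^2\le(\varphi_i(t)-\varphi_i(t'))(t-t')$. Hence $\operatorname{Var}_\pi(\ell_i)\le\operatorname{Cov}_\pi(\ell_i,t_i)$, and
$$\mathbb E\pi(H)\le\frac\eta q\sum_i\mathbb E[(\gamma_i-q)\pi(\ell_i)]+\frac q\eta w(T).$$
Each term in the sum is at most $B\,\mathbb E(\gamma_i-q)_+\le Be^{-q^2/2}=B/n$. Since $q\ge1$, letting $\beta\to\infty$ proves the lemma. ∎

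The affine part determines the leading term of the final bound, so there we cannot afford a logarithm. The following theorem removes it. Iterated truncation appears in the construction of Kashin representations in [12]. Removing the top of a covariance before applying the inequality of [2] is an idea of Bansal, Jiang and Meka [3].

**Theorem 4.** *Let $N\ge2$, and let $U_1,\dots,U_m\in\mathbb S^N$ satisfy $\|U_i\|_F\le1$. For every $\eta>0$,*
$$\mathbb E\min_{\|y\|_\infty\le\eta}\Big\|\sum_{i=1}^m(g_i-y_i)U_i\Big\|_{\rm op}\le\frac{C\sqrt N}\eta.$$

*Proof.* We proceed in three steps.

***Step 1: construction of $y$.*** Define $\mathcal A:\mathbb R^m\to\mathbb S^N$ by $\mathcal Ah=\sum_ih_iU_i$. For $k\ge1$, put
$$\eta_k=2^{-k}\eta,\qquad\tau_k=16^k/\eta^2,\qquad p_k=2\exp(-4^k/8).$$
Let $\Pi_k$ project orthogonally onto the eigenspaces of $\mathcal A^*\mathcal A$ with eigenvalues above $\tau_k$. Then
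$$\|\Pi_ke_i\|_F^2\le\|\mathcal Ae_i\|_F^2/\tau_k\le1/\tau_k,\qquad\|\mathcal A(I-\Pi_k)h\|_F^2\le\tau_k\|h\|_F^2.\tag{6}$$

Start with $h^0=g$. Let $y^k$ be $\Pi_kh^{k-1}$ with each coordinate clipped to $[-\eta_k,\eta_k]$, and let $h^k=\Pi_kh^{k-1}-y^k$. Each $h^k$ is an odd, $1$-Lipschitz function of $g$, being a composition of projections and soft thresholdings. The construction terminates because $\Pi_k=0$ for large $k$. The vector $y=\sum_ky^k$ satisfies $\|y\|_\infty\le\eta$, and
$$\mathcal A(g-y)=\sum_{k\ge0}Z_k,\qquad Z_k:=\mathcal A(I-\Pi_{k+1})h^k.\tag{7}$$
By (6) and Lemma 10(a), $\mathbb E\|Z_0\|_{\rm op}\le\sqrt{\tau_1}\,\mathbb E\|G\|_{\rm op}\le8\sqrt N/\eta$.

***Step 2: reduction to a sparse Gaussian series.*** Fix $k\ge1$. Write $\tau=\tau_{k+1}$, $V_i=\mathcal A(I-\Pi_{k+1})e_i$ and $\zeta=\Pi_kh^{k-1}$. Then
$$\|V_i\|_F\le1,\qquad\sum_i\langle V_i,Y\rangle^2\le\tau\|Y\|_F^2,\qquad\sum_iV_i^2\preceq\tau NI.\tag{8}$$
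The first inequality holds because $\Pi_{k+1}$ commutes with $\mathcal A^*\mathcal A$. The second follows from (6). For the third, apply the second to the symmetric parts of $e_lu^\top$, for a unit vector $u$, and sum over $l$.

By (6), $\zeta_i$ is an odd, $\tau_k^{-1/2}$-Lipschitz function of $g$. Lemma 10(b) gives
$$\Pr(|\zeta_i|>\eta_k/2)\le p_k.\tag{9}$$

Let $\psi$ be continuous and piecewise linear with finitely many kinks, and set $\psi'=0$ at the kinks. For any fixed $Y_i\in\mathbb S^N$, we claim that
$$\mathbb E\Big\|\sum_i\big(\psi(\zeta_i)-\mathbb E\psi(\zeta_i)\big)Y_i\Big\|_{\rm op}\le\frac\pi2\,\mathbb E\Big\|\sum_i\psi'(\zeta_i)g_i'Y_i\Big\|_{\rm op}.\tag{10}$$
Indeed, $\nabla\zeta_i$ vanishes almost everywhere on each level set of $\zeta_i$. So the derivative of $\sum_i\psi(\zeta_i)Y_i$ in direction $g'$ is almost surely $\sum_i\psi'(\zeta_i)(\nabla\zeta\,g')_iY_i$. Apply Lemma 10(c). Since $\|\nabla\zeta\|_{\rm op}\le1$, Lemma 10(a) then allows us to replace $\nabla\zeta\,g'$ by $g'$, conditionally on $g$.

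Take $\psi$ to be soft thresholding at $\eta_k$, and take $Y_i=V_i$. Since $\mathbb Eh^k=0$, we obtain
$$\mathbb E\|Z_k\|_{\rm op}\le\frac\pi2\,\mathbb E\Big\|\sum_{i\in S}g_i'V_i\Big\|_{\rm op},\qquad S=\{i:|\zeta_i|>\eta_k\},\tag{11}$$
where $S$ is independent of $g'$.

***Step 3: two estimates of the sparse series.*** By (8), $\sum_i\|V_i\|_F^2\le\tau N^2$. Bounding the spectral norm by the Frobenius norm and using (9) gives
$$\mathbb E\|Z_k\|_{\rm op}\le C\sqrt{\tau N}\,\sqrt{p_kN}.\tag{12}$$

For the second estimate, let $\psi(t)$ equal $0$ for $|t|\le\eta_k/2$ and $1$ for $|t|\ge\eta_k$, and let it be linear in between. Then $|\psi'|\le2/\eta_k\le2\sqrt\tau$ and
$$\sum_{i\in S}V_i^2\preceq\sum_i\psi(\zeta_i)V_i^2.$$
By (8) and (9), the mean of the right-hand side is at most $p_k\tau NI$. To bound its fluctuation, apply (10) with $Y_i=V_i^2$, then Lemma 11(a) and $V_i^4\preceq V_i^2$. This yields
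$$\mathbb E\Big\|\sum_{i\in S}V_i^2\Big\|_{\rm op}\le p_k\tau N+C\tau\sqrt{N\ln N}.$$
Now apply Lemma 11(b) to (11), conditionally on $S$. By (8), its covariance parameter is at most $\sqrt\tau$. Consequently,
$$\begin{aligned}\mathbb E\|Z_k\|_{\rm op}&\le C\big(p_k\tau N+\tau\sqrt{N\ln N}\big)^{1/2}+C\sqrt\tau(\ln N)^{3/2}\\&\le C\sqrt{\tau N}\big(\sqrt{p_k}+N^{-1/6}\big).\end{aligned}\tag{13}$$

Use (12) if $N\le p_k^{-3/4}$, and (13) otherwise. In both cases,
$$\mathbb E\|Z_k\|_{\rm op}\le C\sqrt{\tau N}\,p_k^{1/8}=\frac{C\sqrt N}\eta\,4^{k+1}p_k^{1/8}.$$
These bounds are summable in $k$, so (7) proves the theorem. ∎

### 3.3 Generalisation Bounds

**Theorem 5.** *Let $\theta_{\mathbf z}$ solve (1), for either metric or similarity learning. For every $\rho$ and $0<\delta<1$, with probability at least $1-\delta$, both $|\mathcal E(\theta_{\mathbf z})-\mathcal E_{\mathbf z}(\theta_{\mathbf z})|$ and $J(\theta_{\mathbf z})-\min J$ are at most*
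$$C\sqrt{\frac{B\big(\sqrt d+\ln(1/\delta)\big)}n}+\frac{CB\big(\sqrt{d\ln n}+\ln(1/\delta)\big)}n.$$
*Their expectations are at most*
$$C\sqrt{\frac{B\sqrt d}n}\,\Big(1+\sqrt{\frac{B\sqrt d\,\ln n}n}\Big).\tag{14}$$

*Proof.* Fix pairs $\xi_1,\dots,\xi_m$, and put $U_i=s(\xi_i)U_{\xi_i}$. By (3), for all $\theta\in\mathcal F$ and $\|y\|_\infty\le\eta$,
$$\sum_i\big[g_ia_\theta(\xi_i)-\eta|a_\theta(\xi_i)|\big]\le\Big\langle\bar\theta,\sum_i(g_i-y_i)U_i\Big\rangle\le\sqrt3B\Big\|\sum_i(g_i-y_i)U_i\Big\|_{\rm op}.$$
Theorem 4 gives $W_\eta\le CB\sqrt d/\eta$ for the family $\{a_\theta\}$, and likewise for $\{-a_\theta\}$.

The set $T=\{\bar\theta:\theta\in\mathcal F\}$ has $w(T)\le\sqrt3B\,\mathbb E\|G\|_{\rm op}\le CB\sqrt d$. Lemma 3 therefore gives $W_{1/12}\le CB\sqrt{d\ln n}$ for each of the families $\{(1-s)(f_\theta)_+\}$ and $\{s(-f_\theta)_+\}$.

Put $Q=B(\sqrt d+\ln(1/\delta))/n$ and $\eta=\min\{1/10,\sqrt Q\}$. Apply Lemma 2 to these four families, each with failure probability $\delta/4$. Use the parameter $\eta$ for the first two and $1/3$ for the last two. Then (5) holds with
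$$\Delta=CQ/\eta+CB\sqrt{d\ln n}/n.$$
Since $\eta+Q/\eta\le2\sqrt Q+10Q$, Lemma 1 proves the first assertion. Integrating over $\delta$ gives (14). ∎

## 4 Lower Bounds and Discussion

From now on we consider metric learning on $\mathcal X=[0,1]^d$, with $\mathcal Y=\{-1,1\}$. In [5] it was proposed to improve the trace-norm bound through a better estimate of
$$R_n=\frac1m\,\mathbb E\Big\|\sum_{i=1}^m\sigma_i(x_i-x_{m+i})(x_i-x_{m+i})^\top\Big\|_{\rm op}.$$
A simple example rules this out, along with any other bound that is uniform over $\mathcal F$.

**Proposition 6.** *Let $\Omega(M)=\lambda\|M\|_{\rm tr}^2$. For some $\rho$, we have $R_n\ge cd/\sqrt n$ and $\mathbb E\sup_{\mathcal F}(\mathcal E-\mathcal E_{\mathbf z})\ge cd/\sqrt{\lambda n}$.*

*Proof.* Use a single label. Let $x$ be the all-ones vector $\mathbf 1$ with probability $1/4$, and $0$ otherwise. Then
$$R_n=\frac dm\,\mathbb E\Big|\sum_i\sigma_iI[x_i\ne x_{m+i}]\Big|\ge\frac{cd}{\sqrt n}.$$
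The loss of $(\mathbf 1\mathbf 1^\top/(d\sqrt\lambda),1)\in\mathcal F$ is $(d/\sqrt\lambda)I[x\ne x']$, and the deviation at $\theta=0$ vanishes. So the supremum is at least $(d/\sqrt\lambda)(Y_n)_+$, where $Y_n=(P-P_{\mathbf z})I[x\ne x']$. This is a centred, non-degenerate U-statistic whose law depends only on $n$. Its central limit theorem gives $\mathbb E(Y_n)_+\ge c/\sqrt n$. ∎

### 4.1 Construction of the Hard Distributions

A lower bound for the learnt metric must overcome two obstacles. Every pair of support points contributes to the error, and the penalty may stabilise the solution. We arrange that, at the target matrices, only pairs containing one fixed anchor point incur a loss. For the trace norm, we also place all targets on one face of its ball, where the penalty is constant.

Let $I_1,I_2$ be disjoint index sets, and put $V=I_1\cup I_2$ and $K=|I_1||I_2|$. We work in the Euclidean space with basis $e_0$ and $(e_v)_{v\in V}$. For $\omega\in\{\pm1\}^{I_1\times I_2}$, define $Q^\omega$ by one of two designs.

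- **Design T.** Here $I_1=\{i\}$, $|I_2|=k$, and $Q^\omega=ww^\top$ with $w=e_i+k^{-1/2}\sum_j\omega_{ij}e_j$. Put $\kappa=k^{-1/2}$.
- **Design F.** Here $|I_1|=|I_2|=k$ and $Q^\omega=\sum_{i,j}\omega_{ij}(e_ie_j^\top+e_je_i^\top)$. Put $\kappa=1$.

In both designs, the entries of $Q^\omega$ lie in $[-1,1]$, we have $Q^\omega_{ij}=\kappa\omega_{ij}$ on $I_1\times I_2$, and $\nu_v:=Q^\omega_{vv}$ does not depend on $\omega$. For $A\ge128/\kappa$, set
$$M^\omega=A(e_0e_0^\top+Q^\omega),\qquad\theta^\omega=(M^\omega,A+1),\qquad\gamma=\kappa A/32\ge4.$$

**Proposition 7.** *Let $\mu=0$ in either design, or let $A\ge128k$ and $0\le\mu\le(12A)^{-2}$ in design T. There are distributions $\rho_\omega$ on $\{\|x\|_1\le2\}\times\{\pm1\}$ such that every estimator $\hat\theta=(\hat M,\hat b)$ satisfies, under at least one $\rho_\omega$,*
$$\mathbb E\big[\mathcal E(\hat\theta)+\mu\|\hat M\|_{\rm tr}^2\big]-\big[\mathcal E(\theta^\omega)+\mu\|M^\omega\|_{\rm tr}^2\big]\ge\frac1{32}\min\Big\{\frac12,\sqrt{\frac{\gamma K}n}\Big\}.$$

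*Proof.* Put $\epsilon=\min\{1/2,\sqrt{\gamma K/n}\}$ and $p=1/(8\gamma)\le1/32$.

***Step 1: the distributions.*** With probability $1/2$, output the anchor $(x,y)=(0,1)$. Otherwise, draw $(\alpha,u,y)$ from the table below and an independent random sign $\sigma$. Output the label $y$ and the point
$$x=y\big(\sqrt{1+\alpha}\,e_0+\sigma u\big).$$

| Form | $\alpha$ | $u$ | $y$ | Probability |
|---|---|---|---|---|
| $h'$ | $0$ | $0$ | $1$ | $(1-p)/4$ |
| $h''$ | $2/A$ | $0$ | $-1$ | $(1-p)/4$ |
| $h_v$, $v\in I_l$, $l=1,2$ | $2/A-\nu_v/64$ | $e_v/8$ | $-1$ | $(1-p)/(4\lvert I_l\rvert)$ |
| $h_{ij}^\pm$, $(i,j)\in I_1\times I_2$ | $(2\kappa-\nu_i-\nu_j)/64$ | $(e_i\pm e_j)/8$ | $1$ | $p(1\mp\epsilon\omega_{ij})/(2K)$ |

We always have $|\alpha|\le1/32$ and $\|u\|_1\le1/4$, so $\|x\|_1\le2$. The first column names the affine form
$$h(\theta)=1+y\big((1+\alpha)M_{00}+u^\top Mu-b\big).$$
This is the average over $\sigma$ of $f_\theta$ on the pair consisting of $(x,y)$ and the anchor.

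Let $L_\omega(\theta)$ be the mean of $h(\theta)_+$ under the table. It is affine in $\omega$ and is defined for all $\omega\in[-1,1]^K$. A random pair contains exactly one anchor with probability $1/2$. Hence Jensen's inequality gives, under $\rho_\omega$,
$$\mathcal E(\theta)\ge L_\omega(\theta)/2.\tag{15}$$

Direct substitution gives
$$M_{00}=A\Big(1-\frac{h'+h''}2\Big),\qquad M_{vv}=\nu_vM_{00}-64(h_v-h''),\tag{16}$$
$$h_{ij}^\pm=\gamma-\Big(\frac\gamma2-1\Big)h'-\Big(\frac\gamma2-2\Big)h''-h_i-h_j\pm\frac{M_{ij}}{32}.\tag{17}$$

***Step 2: the error of the target.*** At $\theta^\omega$ we have $h'=h''=h_v=0$ and $h_{ij}^\pm=\gamma(1\pm\omega_{ij})$. The loss of a pair containing the anchor does not depend on $\sigma$, because $M^\omega_{0v}=0$.

Two anchors incur no loss. Two other points with equal labels have $d_{M^\omega}\le A(1/256+1/4)\le A$. Two other points with different labels have $d_{M^\omega}\ge A(31/8-1/4)\ge A+2$. Neither kind of pair incurs a loss. Therefore
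$$\mathcal E(\theta^\omega)=p\gamma(1-\epsilon)/2=(1-\epsilon)/16.\tag{18}$$

***Step 3: a bound for every $\theta$.*** Define
$$H=(h')_++(h'')_++\sum_{l=1}^2\frac1{|I_l|}\sum_{v\in I_l}(h_v)_+,\qquad|\omega|_{\rm av}=\frac1K\sum_{i,j}|\omega_{ij}|.$$
By (17) and $\gamma\ge4$,
$$\frac{(h_{ij}^+)_++(h_{ij}^-)_+}2\ge\gamma-\frac\gamma2\big[(h')_++(h'')_++(h_i)_++(h_j)_+\big].$$
Both rows $h_{ij}^\pm$ have probability at least $p(1-\epsilon|\omega_{ij}|)/(2K)$. Thus, for all $\omega\in[-1,1]^K$,
$$L_\omega(\theta)\ge\frac{1-p}4H+p\gamma(1-\epsilon|\omega|_{\rm av})-\frac{p\gamma}2H\ge\frac H8+\frac{1-\epsilon|\omega|_{\rm av}}8.$$

In design T we have $\sum_v\nu_v=2$ and $\|M^\omega\|_{\rm tr}=3A$. If $A\ge128k$, then (16) gives
$$\begin{aligned}\|M\|_{\rm tr}\ge\operatorname{Tr}M&=3A-\frac{3A}2h'-\Big(\frac{3A}2-64(k+1)\Big)h''-64\sum_vh_v\\&\ge3A(1-H/2).\end{aligned}$$
The tangent bound $t^2\ge9A^2+6A(t-3A)$ now yields $\|M\|_{\rm tr}^2\ge9A^2(1-H)$. Since $9\mu A^2\le1/16$, in every case covered by the proposition we have
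$$\frac12L_\omega(\theta)+\mu\|M\|_{\rm tr}^2\ge\frac{1-\epsilon|\omega|_{\rm av}}{16}+9\mu A^2.\tag{19}$$

***Step 4: Assouad's argument.*** Draw $\omega$ uniformly from $\{\pm1\}^K$, and let $\bar\omega=\mathbb E[\omega\mid\mathbf z]$. The posterior mean of $L_\omega$ is $L_{\bar\omega}$. By (15), (18) and (19), the left-hand side in the proposition has average at least
$$\epsilon\big(1-\mathbb E|\bar\omega|_{\rm av}\big)/16.$$

The number $\mathbb E|\bar\omega_{ij}|$ is the total variation distance between the laws of $\mathbf z$ given $\omega_{ij}=1$ and given $\omega_{ij}=-1$. If $\omega$ and $\omega'$ differ in one coordinate, then
$$\operatorname{KL}(\rho_\omega^n\,\|\,\rho_{\omega'}^n)\le\frac{np}{2K}\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}{16\gamma K}\le\frac3{16}.$$
Pinsker's inequality and convexity of total variation give $\mathbb E|\bar\omega_{ij}|\le1/2$. The average is therefore at least $\epsilon/32$. ∎

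We now transfer the construction to the cube. Let $d\ge4$, let $d'$ be the largest power of two not exceeding $d$, and suppose that $k\le d'/4$. Form $O$ from $1+|V|$ orthonormal columns of a normalised Hadamard matrix of order $d'$, padded with zero rows. The map
$$x\mapsto\tfrac12\mathbf 1+\tfrac14\sqrt{d'}\,Ox$$
sends $\{\|x\|_1\le2\}$ into $[0,1]^d$. A matrix $\widetilde M\in\mathbb S^d$ gives the images the same distances that $M=(d'/16)O^\top\widetilde MO$ gives the original points. For the trace and Frobenius norms,
$$\|M\|\le(d'/16)\|\widetilde M\|.\tag{20}$$
The matrix $(16/d')OM^\omega O^\top$ corresponds to $M^\omega$ and attains equality in (20).

**Theorem 8.** *Let $d\ge4$, $0<\lambda\le1$, $d/\sqrt\lambda\ge2^{16}$ and $\Omega(M)=\lambda\|M\|_{\rm tr}^2$. For every $n\ge2$ and every estimator $\hat\theta$,*
$$\sup_\rho\big[\mathbb EJ(\hat\theta)-\min J\big]\ge c\min\Big\{1,\frac{d^{3/4}}{\lambda^{1/4}\sqrt n}\Big\}.$$
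*If $n\ge d^{3/2}\lambda^{-1/2}\ln n$, then the solution of (1) satisfies*
$$\sup_\rho\mathbb E\big[\mathcal E(\theta_{\mathbf z})-\mathcal E_{\mathbf z}(\theta_{\mathbf z})\big]\asymp\sup_\rho\big[\mathbb EJ(\theta_{\mathbf z})-\min J\big]\asymp\frac{d^{3/4}}{\lambda^{1/4}\sqrt n}.$$
*Both statements remain true if $M$ is required to be positive semi-definite.*

*Proof.* Use design T with
$$\beta=\frac{d'}{16\sqrt\lambda},\qquad A=\frac\beta{12},\qquad\mu=\beta^{-2},\qquad k=\Big\lfloor\min\Big\{\frac{d'}4,\frac A{128}\Big\}\Big\rfloor.$$
Our assumptions give $k\ge1$ and $k\ge cd$. Hence $\gamma K=A\sqrt k/32\ge cd^{3/2}/\sqrt\lambda$. By (20), $\lambda\|\widetilde M\|_{\rm tr}^2\ge\mu\|M\|_{\rm tr}^2$, with equality at the targets. Proposition 7 proves the first statement.

The second follows from the first, (2) and (14), since $B\asymp d/\sqrt\lambda$. Finally, the targets in design T are positive semi-definite, and Theorem 5 permits this constraint. ∎

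### 4.2 Rates for Different Matrix Norms

To compare the norms independently of the algorithm, define the minimax excess risk
$$\mathcal M_n=\inf_{\hat\theta}\sup_\rho\Big[\mathbb E\,\mathcal E(\hat\theta)-\inf_{\|M\|\le\Lambda,\ b\in\mathbb R}\mathcal E(M,b)\Big].$$
The radius $\Lambda$ plays the role of $\lambda^{-1/2}$ in [5], and the estimator need not lie in the ball. For brevity, the examples assume $d\ge4$, $\Lambda\ge2^{16}$ and $n\ge d^2\Lambda\ln n$. For the upper bounds, we take $\Omega$ to be zero on the ball and infinite elsewhere.

**Example 1 (Trace norm).** *We have $\mathcal M_n\asymp d^{3/4}\sqrt{\Lambda/n}$.*

*Proof.* The upper bound is (14). For the lower bound, repeat the proof of Theorem 8 with $\lambda=\Lambda^{-2}$ and $\mu=0$. The targets on the cube have trace norm $\Lambda/4$. ∎

**Example 2 (Frobenius norm).** *We have $\mathcal M_n\asymp d\sqrt{\Lambda/n}$.*

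*Proof.* Here $B\asymp d^{3/2}\Lambda$, so (14) gives the upper bound. We prove the lower bound for any Frobenius radius $\Lambda'$ with $d\Lambda'\ge2^{16}$. Use design F with
$$\beta=d'\Lambda'/16,\qquad k=\lfloor\min\{d'/4,\beta/256\}\rfloor,\qquad A=\beta/(2k)\ge128.$$
Then $\|M^\omega\|_F=A\sqrt{1+2k^2}\le\beta$, so the targets on the cube lie in the ball. Since $\gamma K=\beta k/64$, Proposition 7 gives the lower bound
$$c\min\Big\{1,\frac{d\min\{\Lambda',\sqrt{\Lambda'}\}}{\sqrt n}\Big\}.\tag{21}$$
Now take $\Lambda'=\Lambda$. ∎

**Example 3 (Mixed $(2,1)$-norm).** *Let $\|M\|$ be the sum of the Euclidean norms of the rows. If $\Lambda\ge\sqrt d$, then $\mathcal M_n\asymp d^{3/4}\sqrt{\Lambda/n}$. Otherwise, $c\Lambda\sqrt{d/n}\le\mathcal M_n\le C\Lambda\sqrt{d\ln d/n}$.*

*Proof.* We have $\|M\|_{\rm tr}\le\|M\|\le\sqrt d\,\|M\|_F$. Apply (14), and apply (21) with $\Lambda'=\Lambda/\sqrt d$. The last upper bound follows from [5, Example 3] and (2). ∎

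**Example 4 (Sparse $L^1$-norm).** *Let $\|M\|=\sum_{k,l}|M_{kl}|$. Then*
$$\frac{c\min\{\Lambda,\sqrt{d\Lambda}\}}{\sqrt n}\le\mathcal M_n\le\frac{C\min\{\Lambda\sqrt{\ln d},\ \sqrt{d\Lambda}\,(\ln d\,\ln n)^{1/4}\}}{\sqrt n}.$$

*Proof.* Since $\|M\|\le d\|M\|_F$, the lower bound is (21) with $\Lambda'=\Lambda/d$. The first upper bound follows from [5, Example 2] and (2).

For the second, note that $B\le Cd\Lambda$ and $\mathbb E\max_{k,l}|G_{kl}|\le C\sqrt{\ln d}$. Hence $w(\{\bar\theta:\theta\in\mathcal F\})\le Cd\Lambda\sqrt{\ln d}$. Apply Lemmas 2 and 3 directly to $\{(f_\theta)_+\}$, and use $\mathcal E_{\mathbf z}(\theta_{\mathbf z})\le1$. For $\eta\le1/2$, with probability at least $1-\delta$,
$$\mathcal E(\theta_{\mathbf z})-\mathcal E_{\mathbf z}(\theta_{\mathbf z})\le4\eta+\frac{Cd\Lambda\big(\sqrt{\ln d\,\ln n}+\ln(1/\delta)\big)}{\eta n}.$$
Choose $4\eta^2=d\Lambda\sqrt{\ln d\,\ln n}/n$, integrate over $\delta$, and use (2). ∎

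With $\Lambda=\lambda^{-1/2}$, the coefficients of $n^{-1/2}$ compare as follows.

| Norm | Bound of [5] | Minimax order |
|---|---|---|
| Trace | $d\,\lambda^{-1/2}$ | $d^{3/4}\lambda^{-1/4}$ |
| Frobenius | $d\,\lambda^{-1/2}$ | $d\,\lambda^{-1/4}$ |
| $(2,1)$, for $\lambda\le1/d$ | $\sqrt{d\ln d}\,\lambda^{-1/2}$ | $d^{3/4}\lambda^{-1/4}$ |
| $L^1$, for $\lambda\le1/d^2$ | $\sqrt{\ln d}\,\lambda^{-1/2}$ | $d^{1/2}\lambda^{-1/4}$, up to logarithms |

For the remaining radii in Examples 3 and 4, the bounds of [5] are optimal up to a factor $\sqrt{\ln d}$.

## 5 Conclusion and Discussion

We have determined the worst-case generalisation error of trace-norm metric learning on the cube up to an absolute constant. At equal radius, the trace norm gains exactly a factor $d^{1/4}$ over the Frobenius norm in minimax excess risk. Uniform deviation bounds cannot detect this gain. Several questions remain.

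Firstly, for $d^{3/2}\lambda^{-1/2}\le n\le d^{3/2}\lambda^{-1/2}\ln n$, our upper and lower bounds may differ by a factor of up to $\sqrt{\ln n}$. We do not know whether the logarithm in the second-order term of Theorem 5 is necessary.

Secondly, logarithmic gaps remain in Example 4 and in the second case of Example 3.

Finally, our lower bounds concern metric learning only. Theorem 5 also covers similarity learning, but we have not shown that it is optimal there.

## Appendix

We collect here the known results used above.

**Lemma 9** (Hoeffding's representation; see [7]). *For every $h$, $P_{\mathbf z}h$ is the average of $m^{-1}\sum_{i=1}^mh(z_{\pi(i)},z_{\pi(m+i)})$ over all permutations $\pi$ of $\{1,\dots,n\}$.*

**Lemma 10** (Gaussian inequalities).

*(a) If $X,Y$ are centred Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi$.*

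*(b) If $F:\mathbb R^m\to\mathbb R$ is $L$-Lipschitz, then $\Pr(|F(g)-\mathbb EF(g)|>t)\le2e^{-t^2/(2L^2)}$.*

*(c) If $F$ is a Lipschitz map from $\mathbb R^m$ to a finite-dimensional normed space, then $\mathbb E\|F(g)-\mathbb EF(g)\|\le\frac\pi2\,\mathbb E\|\nabla F(g)g'\|$.*

*(d) For a bounded family $(u_t,c_t)\in\mathbb R^m\times\mathbb R$,*
$$\ln\mathbb E\exp\sup_t\big[\langle g,u_t\rangle-\tfrac12\|u_t\|_F^2+c_t\big]\le\mathbb E\sup_t\big[\langle g,u_t\rangle+c_t\big].$$

Parts (a) and (b) are classical, and (c) is the Maurey–Pisier inequality [14]. Part (d) is a form of Vitale's inequality [19]. It follows from the inequality of Bobkov and Götze [4],
$$\ln\mathbb E\exp\inf_y\big[F(y)+\tfrac12\|g-y\|_F^2\big]\le\mathbb EF(g),$$
by taking $F(y)=\sup_t[\langle y,u_t\rangle+c_t]$ and using $\inf\sup\ge\sup\inf$.

**Lemma 11** (Gaussian matrix series). *Let $N\ge2$ and $Y_i\in\mathbb S^N$. Put $\sigma^2=\|\sum_iY_i^2\|_{\rm op}$, and define the covariance parameter $v$ by $v^2=\sup_{\|Y\|_F\le1}\sum_i\langle Y_i,Y\rangle^2$. Then*

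*(a) $\mathbb E\|\sum_ig_iY_i\|_{\rm op}\le C\sigma\sqrt{\ln N}$;*

*(b) $\mathbb E\|\sum_ig_iY_i\|_{\rm op}\le C\big(\sigma+v(\ln N)^{3/2}\big)$.*

Part (a) is the noncommutative Khintchine inequality of Lust-Piquard and Pisier. Part (b) is due to Bandeira, Boedihardjo and van Handel. They appear as (1.2) and (1.11) in [2].
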